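\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\opt}{\theta^\star}
\newcommand{\Fr}{\mathrm{F}}

\title{On the Convergence of Gossip Dual Averaging\\ with Pairwise Objectives: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data are scattered over a network and the loss depends on pairs of observations, no agent can
evaluate its share of the objective alone. Gossip dual averaging lets the observations travel along
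the edges, at the price of biased gradients. Colin, Bellet, Cl\'emen\c{c}on and Salmon recently gave
a convergence rate for this algorithm by developing an ergodic theory of dual averaging. This article
gives a short, self-contained proof of their theorem, in which the bias is handled by one telescoping
sum at a frozen step size. Their bound is recovered at every node and with the same constants, after
correcting a sign and a misprinted mixing time; both corrections are shown to be necessary. The proof
also covers bipartite graphs and all non-increasing step sizes, and it removes the factor $\log T$
from the rate.
\end{abstract}

\section{Introduction}

Networks of sensors and personal devices now gather much of the data from which models are learned,
and moving these data to one machine is often costly or forbidden. Gossip protocols replace the
central machine by repeated exchanges between random neighbors, see \citet{boyd}. Their use in convex
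optimization is well understood when each term of the objective involves a single agent, see
\textit{e.g.}\ \citet{ram} or \citet{daw}. In ranking, clustering and metric learning, however, the
empirical risk is an average over \emph{pairs} of observations, and each term involves two agents
that may be far apart.

For such objectives, \citet{colin16} proposed a dual averaging algorithm in which neighbors swap
auxiliary observations. Their error bound contains a bias term that was left uncontrolled.
\citet{colin26}, hereafter CBCS, control it in their main result, the pairwise ergodic dual averaging
theorem (Theorem~2 there). Their argument adapts the analysis of \citet{emd}: it fixes a lag, splits
the regret into four sums, and estimates how far the iterates move during the lag while the step size
changes. It rests on eight lemmas (Lemmas~4--11 there) and a separate mixing estimate for a randomly
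slowed walk.

The starting point of this article is that the movement of the iterates need not be studied. To bound
the bias at time $t$, one may project all the past gradient accumulators with the \emph{current} step
size. Consecutive projections are then close because a projection is non-expansive, and the bias
telescopes along them. No lag has to be chosen for the bias, and the four sums never appear.

The contributions are the following: (i) we prove the theorem of CBCS from three elementary lemmas,
without invoking any result on dual averaging or ergodic optimization; (ii) we obtain it from a
stronger bound, which has no accuracy parameter and yields the rate $O(1/\sqrt T)$ instead of
$O(\log T/\sqrt T)$; (iii) as a by-product, we derive their estimation bound in a few lines.

Section~\ref{sec:background} sets up the algorithm and discusses earlier work.
Section~\ref{sec:optim} states the convergence bounds and outlines their proof. Two complements are
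given in Section~\ref{sec:concl}. The whole proof of the main theorem, given the setup of
Section~\ref{sec:background}, is in Appendix~\ref{app:main}. Appendix~\ref{app:more} proves the side
results and is not needed for it.

\section{Background and Preliminaries}\label{sec:background}

This section introduces the communication model and the algorithm, and then traces the origin of the
tools used. We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\Fr$ for the
Frobenius norm, $(e_k)$ for the canonical basis of $\R^n$, $\one$ for the all-ones vector and
$J=\one\one^\top/n$. Inequalities between vectors are entrywise. A hat denotes an average over nodes
and a bar an average over time.

\subsection{Decentralized Setup - Averaging and Swapping}

Let $\cG=([n],\cE)$ be a connected graph with $n\ge3$ nodes; every non-bipartite graph has at least
three nodes. Let $\lambda_1\ge\dots\ge\lambda_{n-1}>0$ be the non-zero eigenvalues of its Laplacian
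$\mathbf L$, and set
\[
\mu=\frac{\lambda_{n-1}}{|\cE|},\qquad P=I-\frac{\mathbf L}{|\cE|},\qquad Q=\frac{I+P}{2}.
\]
The matrices $P$ and $Q$ are symmetric and stochastic. Since
$\lambda_1+\lambda_{n-1}\le\operatorname{tr}\mathbf L=2|\cE|$, we have $0<\mu\le1$ and
\begin{equation}\label{eq:gap}
\|Pv\|\le(1-\mu)\|v\|,\qquad \|Qv\|\le(1-\mu/2)\|v\|\qquad\text{for all }v\perp\one .
\end{equation}
At each time $t\ge1$, an edge $\{a,b\}$ is drawn uniformly and independently of the past. Let $\cF_t$
be the $\sigma$-field generated by the first $t$ edges. The edge is used in two ways.

\paragraph{Averaging.} Its endpoints average their values, which amounts to applying
$W(t)=I-\frac12(e_a-e_b)(e_a-e_b)^\top$. This matrix is a doubly stochastic orthogonal projection,
its diagonal entries are at least $1/2$, and its mean is $Q$.

\paragraph{Swapping.} Its endpoints also exchange their auxiliary observations. If $s_t$ is the
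transposition of $a$ and $b$, the auxiliary observation at node $k$ after $t$ steps has index
$\sigma_t(k)$, where $\sigma_t=s_1\circ\dots\circ s_t$ and $\sigma_0$ is the identity. The $s_t$ are
independent and $\mathbb P(s_t(k)=l)=P_{kl}$, so
\begin{equation}\label{eq:walk}
\mathbb P\big(\sigma_{r+m}(k)=\sigma_r(l)\mid\cF_r\big)=(P^m)_{kl}\qquad(r,m\ge0).
\end{equation}
Let $\delta(m)=\max_k\|P^me_k-\one/n\|_1$. By \eqref{eq:gap} and the Cauchy--Schwarz inequality,
$\delta(m)\le\min\{2,\sqrt n\,e^{-\mu m}\}$. Splitting the integral below at $x=(\log n)/(2\mu)$ gives
\begin{equation}\label{eq:K}
K:=\sum_{m\ge1}\delta(m)\le\int_0^\infty\min\{2,\sqrt n\,e^{-\mu x}\}\,dx\le\frac{\log n+1}{\mu}.
\end{equation}

\subsection{Pairwise Objectives and Gossip Dual Averaging}

Let $\Theta\subset\R^d$ be a closed convex set that contains the starting point $0$ and whose points
have norm at most $D$. For $k,l\in[n]$, the loss $f_{kl}$ of the pair of observations $(k,l)$ is
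convex and $L$-Lipschitz on $\Theta$, and may be non-smooth. Let $\opt$ minimize
\[
F=\frac1{n^2}\sum_{k,l=1}^nf_{kl}
\]
over $\Theta$. Given step sizes $\gamma(t)>0$, let $\pi_t(z)$ be the Euclidean projection of
$\gamma(t)z$ onto $\Theta$. The map $\pi_t$ is $\gamma(t)$-Lipschitz, and $\pi_t(z)$ maximizes
$z^\top\theta-\|\theta\|^2/(2\gamma(t))$ over $\Theta$. Synchronous gossip dual averaging
(Algorithm~2 of CBCS) starts from $z_k(0)=\theta_k(0)=0$ and sets, at every node $k$,
\begin{equation}\label{eq:alg}
z_k(t)=\sum_{l=1}^nW_{kl}(t)\,z_l(t-1)-g_k(t),\qquad \theta_k(t)=\pi_t(z_k(t)).
\end{equation}
Here $g_k(t)$ is an $\cF_t$-measurable subgradient of $f_{k,\sigma_t(k)}$ at $\theta_k(t-1)$, of norm
at most $L$. CBCS print $+g_k(t)$ with the same $\pi_t$. This is a misprint, since the iterates would
then converge to the maximizer when all $f_{kl}(\theta)=\theta$ on $[-1,1]$. Node $i$ returns
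$\bar\theta_i(T)=\frac1T\sum_{t=1}^T\theta_i(t)$, and we write
\[
\cR_i(T)=\E\big[F(\bar\theta_i(T))-F(\opt)\big],\qquad \Gamma_T=\sum_{t=1}^T\gamma(t).
\]

Several ingredients of our analysis are classical. Comparing each node with the projection of the
average accumulator is the method of \citet{daw}. The mean-square contraction of gossip averaging goes
back to \citet{boyd} and is also the basis of Lemma~11 of CBCS. The potential in our regret bound is
that of \citet{nesterov}, and summing a convex potential over the nodes is customary for primal
methods \citep{ram,yuan}. Conditioning on the past to exploit mixing is the idea behind \citet{emd}.
Summing over all lags can be viewed as an unrolled form of the Poisson equation method \citep{bmp};
for recent analyses of centralized mirror descent under Markov noise, see \citet{paul} and
\citet{biyikoglu}. What this article adds is the frozen step size and the resulting short argument.
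We know of no proof of the theorem other than that of CBCS.

\section{Decentralized Optimization of a Pairwise Objective}\label{sec:optim}

We first state a bound with no free parameter, and then deduce the theorem of CBCS from it.

\subsection{Gossip Dual Averaging - A Direct Convergence Analysis}

\begin{theorem}[Direct bound]\label{thm:direct}
Let $\cG$ be a connected graph with $n\ge3$ nodes and let $(\gamma(t))_{t\ge1}$ be positive and
non-increasing. For every $i\in[n]$ and $T\ge1$, the iterates \eqref{eq:alg} satisfy
\[
\cR_i(T)\le\frac{\|\opt\|^2}{2T\gamma(T)}
+\frac{3\log n+13}{\mu}\cdot\frac{L^2\Gamma_T}{T}
+\frac{\log n+2}{\mu}\cdot\frac{L\|\opt\|}{T}.
\]
\end{theorem}

\begin{proof}[Sketch of proof]
Comparing all nodes with $\omega(t)=\pi_t(\hat z(t))$ splits the error at time $t$ into disagreement,
bias and linear regret. The disagreement is bounded by a contraction argument. For the bias, we follow
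the path
\[
\opt,\quad \pi_t(\hat z(0)),\quad \pi_t(\hat z(1)),\quad\dots,\quad \pi_t(\hat z(t))=\omega(t).
\]
The step ending at $\pi_t(\hat z(r))$, for $r\ge1$, has length at most $L\gamma(t)$ and is known at
time $r$. The observations are swapped $t+1-r$ more times before they are used, so this step
contributes at most $L^2\gamma(t)\delta(t+1-r)$. These contributions add up to at most
$KL^2\gamma(t)$. The linear regret telescopes once the potentials of all nodes are summed.
Appendix~\ref{app:main} gives the full proof.
\end{proof}

\begin{cor}[Rate without $\log T$]
Let $\kappa=(3\log n+13)/\mu$ and $\gamma(t)=D/(2L\sqrt{\kappa t})$. Then
$\cR_i(T)\le\frac73LD\sqrt{\kappa/T}$ for every $i\in[n]$ and $T\ge1$.
\end{cor}

\begin{proof}
Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, Theorem~\ref{thm:direct} gives
$\cR_i(T)\le2LD\sqrt{\kappa/T}+LD\kappa/(3T)$. This suffices when $T\ge\kappa$. Otherwise use
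$\cR_i(T)\le2LD$.
\end{proof}

\subsection{The Pairwise Ergodic Dual Averaging Theorem}

\begin{theorem}[Theorem~2 of CBCS]\label{thm:cbcs}
Under the assumptions of Theorem~\ref{thm:direct}, let $\varepsilon>0$ and let $\tau\ge0$ be any real
number such that
\begin{equation}\label{eq:tau}
\tau\ge\frac{\log(\sqrt n/\varepsilon)}{\mu}.
\end{equation}
For every $i\in[n]$ and $T\ge1$, we have $\cR_i(T)\le C_1+C_2+C_3$, where
\[
\left\{
\begin{aligned}
C_1&=\frac{D^2}{2T\gamma(T)}+\frac{(1+12\tau)L^2}{2T}\sum_{t=1}^T\gamma(t),\\
C_2&=\frac{3L^2}{T\big(1-\sqrt{1-\lambda_{n-1}/|\cE|}\big)}\sum_{t=1}^{T-1}\gamma(t),\\
C_3&=2LD\Big(\varepsilon+\frac\tau T\Big).
\end{aligned}
\right.
\]
\end{theorem}

The three terms are exactly those of CBCS. Their assumptions that $\cG$ is non-bipartite and that
$\gamma(t)\propto t^\alpha$ are not needed.

The value of $\tau$ calls for a comment. The right-hand side of \eqref{eq:tau} is the usual spectral
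estimate of the mixing time of $P$, see \citet[Eq.~(19)]{emd}. CBCS print
$\tau=\log(\sqrt n/\varepsilon)/\log c(\cG)$ with $c(\cG)=\mu(1-\mu/2)$, which is negative for
$\varepsilon<\sqrt n$. As $c(\cG)$ is a gap and not a contraction factor, the denominator should be
$|\log(1-c(\cG))|$, or simply $c(\cG)$. Theorem~\ref{thm:cbcs} covers both corrections, because
$1-c(\cG)\ge e^{-\mu}$ and hence $c(\cG)\le|\log(1-c(\cG))|\le\mu$. Merely taking an absolute value,
as in Corollary~1 of CBCS, does not give a true statement.

\begin{proposition}[The correction is necessary]\label{prop:counter}
With $\tau=\pm\log(\sqrt n/\varepsilon)/\log c(\cG)$, the inequality $\cR_i(T)\le C_1+C_2+C_3$ fails
for some connected non-bipartite graph, some linear losses, some $\gamma(t)\propto t^{-1/2}$, some $T$
and $\varepsilon=1/10$.
\end{proposition}

The example is given in Appendix~\ref{app:counter}.

\section{Concluding Remarks and Future Work}\label{sec:concl}

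We close with two further uses of the same estimates.

\subsection{Exact Mixing Times}

On some graphs the true mixing time is smaller than its spectral estimate. It can be used instead,
with a different constant in the network term.

\begin{proposition}\label{prop:exact}
Under the assumptions of Theorem~\ref{thm:direct}, let $\tau\ge1$ be an integer with
$\delta(\tau)\le\varepsilon<1$, and let $A=1/(1-\sqrt{1-\mu/2})$. Then
$\cR_i(T)\le C_1+2AL^2\Gamma_T/T+C_3$.
\end{proposition}

The coefficient $2A$ is larger than the one printed in $C_2$, by a factor tending to $4/3$ as
$\mu\to0$. It is smaller than the coefficient $3A$ derived in the appendix of CBCS (Corollary~2
there). The proof is in Appendix~\ref{app:exact}.

\subsection{Decentralized Estimation}

Let $H\in\R^{n\times n}$ collect the values of a kernel on all pairs of observations. Let $h=H\one/n$
be the vector of its row means and $\hat U_n=\one^\top h/n$. The \textsc{GoSta} algorithm of
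\citet{colin15} estimates $\hat U_n$ by the entries of $S(t)/t$, where
\[
S(0)=0,\qquad S(t)=W(t)\big(S(t-1)+v(t-1)\big),\qquad v_k(r)=H_{k,\sigma_r(k)}.
\]

\begin{proposition}\label{prop:gosta}
For every connected graph with $n\ge3$ nodes and every $t\ge1$,
\[
\E\big\|S(t)/t-\hat U_n\one\big\|^2\le\frac{2}{\mu t}\Big(\|H\|_\Fr^2+\|H-h\one^\top\|_\Fr^2\Big).
\]
\end{proposition}

By Jensen's inequality, this implies Theorem~1 of CBCS with smaller constants. The proof is in
Appendix~\ref{app:gosta}.

\subsection{Conclusion}

The convergence of synchronous pairwise gossip dual averaging follows from a contraction estimate and
two telescoping sums. The lower bound and the asynchronous analysis of CBCS are separate results and
are not revisited here. In the asynchronous setting the nodes do not share a step size, and it would
be interesting to know whether a similar shortcut exists.

\begin{thebibliography}{99}

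\bibitem[Benveniste et~al.(1990)]{bmp}
A.~Benveniste, M.~M\'etivier and P.~Priouret.
\emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem[Biyikoglu and Srikant(2026)]{biyikoglu}
Y.~A. Biyikoglu and R.~Srikant.
Non-ergodic Markovian mirror descent with unbounded noise. arXiv:2610.34433, 2026.

\bibitem[Boyd et~al.(2006)]{boyd}
S.~Boyd, A.~Ghosh, B.~Prabhakar and D.~Shah.
Randomized gossip algorithms. \emph{IEEE Transactions on Information Theory}, 52(6), 2006.

\bibitem[Colin et~al.(2015)]{colin15}
I.~Colin, A.~Bellet, J.~Salmon and S.~Cl\'emen\c{c}on.
Extending gossip algorithms to distributed estimation of $U$-statistics. In \emph{NIPS}, 2015.

\bibitem[Colin et~al.(2016)]{colin16}
I.~Colin, A.~Bellet, J.~Salmon and S.~Cl\'emen\c{c}on.
Gossip dual averaging for decentralized optimization of pairwise functions. In \emph{ICML}, 2016.
arXiv:1606.02421.

\bibitem[Colin et~al.(2026)]{colin26}
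I.~Colin, A.~Bellet, S.~Cl\'emen\c{c}on and J.~Salmon.
On gossip algorithms for machine learning with pairwise objectives.
\emph{Transactions on Machine Learning Research}, 2026. arXiv:2603.24128.

\bibitem[Duchi et~al.(2012a)]{daw}
J.~C. Duchi, A.~Agarwal and M.~J. Wainwright.
Dual averaging for distributed optimization: convergence analysis and network scaling.
\emph{IEEE Transactions on Automatic Control}, 57(3), 2012. arXiv:1005.2012.

\bibitem[Duchi et~al.(2012b)]{emd}
J.~C. Duchi, A.~Agarwal, M.~Johansson and M.~I. Jordan.
Ergodic mirror descent. \emph{SIAM Journal on Optimization}, 22(4), 2012. arXiv:1105.4681.

\bibitem[Hoory et~al.(2006)]{hlw}
S.~Hoory, N.~Linial and A.~Wigderson.
Expander graphs and their applications. \emph{Bulletin of the AMS}, 43(4), 2006.

\bibitem[Nesterov(2009)]{nesterov}
Y.~Nesterov.
Primal-dual subgradient methods for convex problems. \emph{Mathematical Programming}, 120(1), 2009.

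\bibitem[Paul and Bhatnagar(2026)]{paul}
A.~K. Paul and S.~Bhatnagar.
Stochastic mirror descent under iterate-dependent Markov noise: analysis in the asymptotic and finite
time regimes. arXiv:2605.15538, 2026.

\bibitem[Ram et~al.(2010)]{ram}
S.~S. Ram, A.~Nedi\'c and V.~V. Veeravalli.
Distributed stochastic subgradient projection algorithms for convex optimization.
\emph{Journal of Optimization Theory and Applications}, 147(3), 2010.

\bibitem[Yuan et~al.(2020)]{yuan}
D.~Yuan, Y.~Hong, D.~W.~C. Ho and S.~Xu.
Distributed mirror descent for online composite optimization. arXiv:2004.00837, 2020.

\end{thebibliography}

\appendix

\section{Pairwise dual averaging}\label{app:main}

\subsection{Preliminary Results}

The three lemmas below are independent of each other. They hold under the assumptions of
Theorem~\ref{thm:direct} and concern the quantities
\[
B_t=F-\frac1n\sum_{k=1}^nf_{k,\sigma_{t+1}(k)},\qquad
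\ell_t=\frac1n\sum_{k=1}^ng_k(t+1)^\top(\theta_k(t)-\opt),\qquad
u_k(t)=\E\|z_k(t)-\hat z(t)\|,
\]
where $\hat z(t)=\frac1n\sum_kz_k(t)$. Recall that $\omega(t)=\pi_t(\hat z(t))$. We put
$\hat u(t)=\frac1n\sum_ku_k(t)$, and $u(t)=0$ for $t\le0$.

\begin{lemma}[Bias]\label{lem:bias}
For $t\ge1$, $\ \E[B_t(\omega(t))-B_t(\opt)]\le KL^2\gamma(t)+L\|\opt\|\,\delta(t+1)$.
\end{lemma}

\begin{proof}
Let $0\le r\le t$ and let $a,b\in\Theta$ be $\cF_r$-measurable. By \eqref{eq:walk}, and because
$\sigma_r$ is a permutation,
\begin{align*}
\E[B_t(a)-B_t(b)\mid\cF_r]
&=\frac1n\sum_{k,l}\Big(\frac1n-(P^{t+1-r})_{kl}\Big)
\big(f_{k,\sigma_r(l)}(a)-f_{k,\sigma_r(l)}(b)\big)\\
&\le L\|a-b\|\,\delta(t+1-r).
\end{align*}
Put $a_{-1}=\opt$ and $a_r=\pi_t(\hat z(r))$ for $0\le r\le t$, so that $a_0=0$ and $a_t=\omega(t)$.
Averaging preserves $\hat z$, so $\|\hat z(r)-\hat z(r-1)\|\le L$ and
$\|a_r-a_{r-1}\|\le L\gamma(t)$ for $r\ge1$. Apply the display to $(a,b)=(a_r,a_{r-1})$, take
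expectations and sum over $r=0,\dots,t$.
\end{proof}

\begin{lemma}[Linear regret]\label{lem:regret}
For every sequence of edges,
$\ \sum_{t=1}^T\ell_t\le\frac{\|\opt\|^2}{2\gamma(T)}+\frac32L^2\Gamma_T+L\|\opt\|$.
\end{lemma}

\begin{proof}
Let $\varphi_t(z,\theta)=z^\top(\theta-\opt)-\|\theta\|^2/(2\gamma(t))$ and
$V_t(z)=\max_{\theta\in\Theta}\varphi_t(z,\theta)$. By strong concavity in $\theta$,
\[
\varphi_t(z_l(t),\theta)\le V_t(z_l(t))-\frac{\|\theta-\theta_l(t)\|^2}{2\gamma(t)}
\qquad(\theta\in\Theta).
\]
Fix $k$, and write $W=W(t+1)$ and $g=g_k(t+1)$. Average this inequality with weights $W_{kl}$, keeping
the quadratic term only for $l=k$, where $W_{kk}\ge1/2$. As $\varphi_t$ is affine in $z$,
\eqref{eq:alg} gives
\begin{align*}
\varphi_t(z_k(t+1),\theta)
&\le\sum_lW_{kl}V_t(z_l(t))-\frac{\|\theta-\theta_k(t)\|^2}{4\gamma(t)}-g^\top(\theta-\opt)\\
&\le\sum_lW_{kl}V_t(z_l(t))+L^2\gamma(t)-g^\top(\theta_k(t)-\opt),
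\end{align*}
where we used $Lx-x^2/(4\gamma)\le L^2\gamma$. Maximize over $\theta$ and average over $k$. The columns
of $W$ sum to one, so
\[
\ell_t\le\frac1n\sum_k\big[V_t(z_k(t))-V_t(z_k(t+1))\big]+L^2\gamma(t).
\]
Since $V_{t+1}\le V_t$, the sum over $t$ telescopes. At its two ends,
$V_1(z_k(1))\le L\|\opt\|+L^2\gamma(1)/2$ because $\|z_k(1)\|\le L$, and
$V_T\ge\varphi_T(\cdot,\opt)=-\|\opt\|^2/(2\gamma(T))$.
\end{proof}

\begin{lemma}[Disagreement]\label{lem:dis}
For $t\ge1$ and $i\in[n]$, $\ u_i(t)+\hat u(t)\le(2\log n+10.5)L/\mu$.
\end{lemma}

\begin{proof}
Let $X(t)$ and $G(t)$ be the matrices with rows $z_k(t)-\hat z(t)$ and $g_k(t)$. Then
\begin{equation}\label{eq:X}
X(t)=W(t)X(t-1)-(I-J)G(t).
\end{equation}
The last term has Frobenius norm at most $\sqrt nL$ and rows of norm at most $2L$. Let
$\rho=\sqrt{1-\mu/2}$. If $X$ is $\cF_{t-1}$-measurable with columns orthogonal to $\one$, then
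$W(t)^\top W(t)=W(t)$ and \eqref{eq:gap} give
\begin{equation}\label{eq:contract}
\E\|W(t)X\|_\Fr^2=\E\operatorname{tr}(X^\top QX)\le\rho^2\,\E\|X\|_\Fr^2 .
\end{equation}
By Minkowski's inequality, $N(t)=(\E\|X(t)\|_\Fr^2)^{1/2}$ thus satisfies
$N(t)\le\rho N(t-1)+\sqrt nL$, with $N(0)=0$. Using $\rho\le1-\mu/4$, we obtain
\begin{equation}\label{eq:l2}
\sqrt n\,\hat u(t)\le\|u(t)\|\le N(t)\le\sqrt n\,AL,\qquad
A:=\frac1{1-\rho}=\frac{2(1+\rho)}\mu\le\frac4\mu-\frac12 .
\end{equation}
To pass to a single node, take the expected norm of each row of \eqref{eq:X}. As $W(t)$ is
non-negative and independent of $X(t-1)$,
\begin{equation}\label{eq:row}
u(t)\le Qu(t-1)+2L\one .
\end{equation}
Iterate this $m=\lceil(\log n)/\mu\rceil$ times. By \eqref{eq:gap},
$\|Q^me_i\|^2\le1/n+e^{-\mu m}\le2/n$, so
\[
u_i(t)\le2mL+\|Q^me_i\|\,\|u(t-m)\|\le(2m+\sqrt2A)L.
\]
Finally, $2m+(1+\sqrt2)A\le(2\log n+9.7)/\mu+0.8$, and $\mu\le1$.
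\end{proof}

\subsection{Proof of Theorem~\ref{thm:direct}}

By the definition of $B_t$,
\[
F(\theta_i(t))-F(\opt)=\big[F(\theta_i(t))-F(\omega(t))\big]+\big[B_t(\omega(t))-B_t(\opt)\big]
+\frac1n\sum_k\big[f_{k,\sigma_{t+1}(k)}(\omega(t))-f_{k,\sigma_{t+1}(k)}(\opt)\big].
\]
The first bracket is at most $L\|\theta_i(t)-\omega(t)\|$. By the Lipschitz property and the
subgradient inequality at $\theta_k(t)$, the $k$-th bracket of the last sum is at most
$L\|\theta_k(t)-\omega(t)\|+g_k(t+1)^\top(\theta_k(t)-\opt)$. Moreover,
$\E\|\theta_k(t)-\omega(t)\|\le\gamma(t)u_k(t)$. Take expectations and sum over $t\le T$. The
convexity of $F$ and Lemmas~\ref{lem:bias} and~\ref{lem:regret} yield
\begin{equation}\label{eq:master}
T\,\cR_i(T)\le\frac{\|\opt\|^2}{2\gamma(T)}+\Big(K+\frac32\Big)L^2\Gamma_T+(K+1)L\|\opt\|
+L\sum_{t=1}^T\gamma(t)\big(u_i(t)+\hat u(t)\big).
\end{equation}
The theorem follows from Lemma~\ref{lem:dis}, \eqref{eq:K} and $\mu\le1$. \qed

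\subsection{Proof of Theorem~\ref{thm:cbcs}}

Only a comparison of constants remains. We always have $\cR_i(T)\le2LD$. This settles the case
$\varepsilon\ge1$, and also the case $T=1$, since $\tau\ge\log(1/\varepsilon)\ge1-\varepsilon$. For
$\varepsilon<1$ and $T\ge2$, write
\begin{equation}\label{eq:split}
\cR_i(T)\le(1-\varepsilon)\cR_i(T)+2LD\varepsilon
\end{equation}
and apply Theorem~\ref{thm:direct} to the first term on the right. Since $1-\sqrt{1-\mu}\le\mu$ and
$\Gamma_{T-1}\ge\Gamma_T/2$, we have $C_2\ge\frac32L^2\Gamma_T/(\mu T)$. It is therefore enough to check
that
\[
(1-\varepsilon)(\log n+2)\le2\mu\tau\qquad\text{and}\qquad
(1-\varepsilon)(3\log n+13)\le6\mu\tau+\tfrac32 .
\]
By \eqref{eq:tau}, $2\mu\tau\ge\log n+2\log(1/\varepsilon)$, so the first inequality follows from
$\log(1/\varepsilon)\ge1-\varepsilon$. For the second, use $\log(1/\varepsilon)\ge2-e\varepsilon$ and
$6e<16.5<3\log n+13.5$:
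\[
6\mu\tau+\tfrac32\ge3\log n+13.5-6e\varepsilon\ge(1-\varepsilon)(3\log n+13.5).
\]
This completes the proof. \qed

\section{Additional results}\label{app:more}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

We use the existence of expanders \citep{hlw}: there are constants $\Delta$ and $\lambda_0>0$, and
graphs with arbitrarily many nodes, whose degrees are at most $\Delta$ and which satisfy
$\lambda_{n-1}\ge\lambda_0$. Adding an edge does not decrease $\lambda_{n-1}$, so we may assume that
they contain a triangle. All limits below are taken as $n\to\infty$ along such graphs. Choose
\[
\Theta=[-1,1],\quad L=1,\quad D=2,\quad \gamma(t)=\sqrt{\mu/t},\quad T=\lceil10^4/\mu\rceil,\quad
R=\sqrt{\log n}.
\]
Let $f_{kl}(\theta)=-\theta$ if $k$ and $l$ are at graph distance at most $R$, and
$f_{kl}(\theta)=\theta$ otherwise. A ball of radius $R$ has at most $\Delta^{R+1}=o(n)$ nodes, so
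$F(\theta)=(1-o(1))\theta$ and $\opt=-1$.

Each step of the walk $P$ moves with probability at most $\Delta/|\cE|$, and
$T/|\cE|\le(10^4+1)/\lambda_0$. By \eqref{eq:walk} and Markov's inequality, for all $k$ and $t\le T$,
\[
\mathbb P(g_k(t)=1)\le\eta:=\frac{T\Delta}{|\cE|R}=o(1).
\]
From $\E z(t)=Q\,\E z(t-1)-\E g(t)$ we get $\E z_i(t)\ge(1-2\eta)t$. Since $z_i(t)\le t$, it follows
that $\mathbb P(z_i(t)<0)\le2\eta$. Hence $\E\theta_i(t)\ge-2\eta$ and $\cR_i(T)\ge1-o(1)$.

On the other hand, $(n-1)\lambda_{n-1}\le\operatorname{tr}\mathbf L$ gives $c(\cG)\le\mu\le2/(n-1)$, so
$|\tau|=O(1)$. We also have $T\gamma(T)\ge100$, $\Gamma_T/T\le\mu/50$ and
$1-\sqrt{1-\mu}\ge\mu/2$. Thus $C_1\le0.02+o(1)$, $C_2\le0.12$ and $C_3=0.4+o(1)$. Their sum is
smaller than $\cR_i(T)$ for large $n$. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

The number $\delta(m)$ is the $\ell_1$ operator norm of $P^m-J$, so $\delta$ is non-increasing and
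submultiplicative. Hence $K\le2(\tau-1)+\tau\varepsilon/(1-\varepsilon)$, and
$(1-\varepsilon)(K+2)\le2\tau$.

Let $U=\sum_{t=1}^T\gamma(t)u(t)$. By \eqref{eq:l2}, the mean of its entries is at most $AL\Gamma_T$.
As $\gamma$ is non-increasing, \eqref{eq:row} gives $U\le QU+2L\Gamma_T\one$, that is,
$U\le PU+4L\Gamma_T\one$. Iterating $\tau$ times and using $\delta(\tau)\le\varepsilon$, we find
\[
\max_kU_k\le AL\Gamma_T+\varepsilon\max_kU_k+4\tau L\Gamma_T .
\]
Multiplying \eqref{eq:master} by $1-\varepsilon$ and inserting these bounds gives
\[
(1-\varepsilon)T\,\cR_i(T)\le\frac{D^2}{2\gamma(T)}+(6\tau+2A)L^2\Gamma_T+2\tau LD .
\]
We conclude with \eqref{eq:split}. \qed

\subsection{Proof of Proposition~\ref{prop:gosta}}\label{app:gosta}

Let $w(r)=v(r)-h$. We have the orthogonal decomposition
\[
S(t)-t\hat U_n\one=(I-J)S(t)+J\sum_{r=0}^{t-1}w(r).
\]
Since $\|v(r)\|\le\|H\|_\Fr$, inequality \eqref{eq:contract} and the inequalities of Minkowski and
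Cauchy--Schwarz give
\[
\E\|(I-J)S(t)\|^2\le\Big(\sum_{m=1}^t\rho^m\Big)^2\|H\|_\Fr^2
\le t\sum_{m\ge1}\rho^{2m}\|H\|_\Fr^2\le\frac{2t}\mu\|H\|_\Fr^2 .
\]
The rows $\tilde H_k$ of $\tilde H=H-h\one^\top$ sum to zero, and
$w_k(r)=\tilde H_{k,\sigma_r(k)}$. Thus $|w_k(r)|\le\|\tilde H_k\|$ and, by \eqref{eq:walk} and
\eqref{eq:gap}, $|\E[w_k(r+m)\mid\cF_r]|\le(1-\mu)^m\|\tilde H_k\|$. Therefore
\[
\E\Big\|\sum_{r=0}^{t-1}w(r)\Big\|^2\le\sum_{r,r'=0}^{t-1}(1-\mu)^{|r-r'|}\|\tilde H\|_\Fr^2
\le\frac{2t}\mu\|\tilde H\|_\Fr^2 .
\]
As $J$ is a contraction, it remains to add the two bounds and divide by $t^2$. \qed

\end{document}
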